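# Autonomous Predefined-Time Control of Linear Plants With Near-Optimal $L_2$ Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note shows that predefined-time stability is compatible with the robustness of linear control. The plant is linear, controllable and observable, its input and output matrices have full rank, and disturbances may enter all its state and measurement equations. For every deadline, a continuous, time-invariant, finite-dimensional output feedback is constructed that brings the whole undisturbed loop to the origin by that deadline and has finite $L_2$ gain. Such controllers are also nearly optimal. Suppose that some causal controller, possibly time-varying, discontinuous or infinite-dimensional, has gain $\gamma$ and brings the undisturbed plant to rest within time $T$ of any starting instant. Then an autonomous one does so with any gain above $\gamma$ and any deadline above $T$. Its own state vanishes in fixed time, and by the same deadline if the given controller is linear. As a consequence, global asymptotic stability survives small actuator delays and lags. For the integrator with deadline $T_c$, the infimal noise-to-control gain is exactly $2/T_c$.

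## I. Introduction

Finite-time stability [1] and fixed-time stability [2], [3] provide exact convergence. Predefined-time stability further lets the designer choose the bound on the settling time. Jiménez-Rodríguez *et al.* [4] unified the Lyapunov conditions for this property in autonomous systems and derived a family of controllers from them.

These controllers have unbounded gain both near the origin and far from it. The same is true of the standard autonomous designs for higher-order plants [2], [3], [5], whose robustness is expressed by nonlinear input-to-state estimates [6]. Such estimates do not give the usual small-gain margins. Indeed, continuous finite-time controllers can oscillate when the actuator has unmodeled dynamics [7].

A second line of work gives up autonomy. Singular time-varying gains [8] have robustness limitations of their own [9], [10]. Deadbeat designs with artificial delays [11], [12], [13] avoid singular gains, but they are infinite-dimensional and often need a clock. Preserving convergence-time guarantees under implementation is listed as an open problem in [14]. It is therefore natural to ask how much robustness a deadline must cost, and how much more is lost by insisting on the autonomous systems of [4].

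This note proves that, for linear plants and the $L_2$ gain, meeting a deadline for the plant state with an autonomous controller costs arbitrarily little more. Under Assumption 1 below, Theorem 1 cuts off the small tail of a stabilizing design while changing its input-output behavior only slightly. Theorem 2 uses it to match *every* causal controller whose deadline is uniform in the starting time. To the author's knowledge, even the existence of an autonomous, continuous, fixed-time output feedback with finite $L_2$ gain is new. Exact convergence is asserted for the undisturbed nominal plant. Under small actuator dynamics, the assertion is global asymptotic stability.

Several known ideas are used. The auxiliary laws rest on implicit Lyapunov functions [15], [5], [16]. The closest design is that of Polyakov and Krstic [17], who scale a state feedback by the initial state. Here the scale is a dynamic normalizing signal, as in [18], and the correction is isolated by the anti-windup structure of [19]. The proof of Theorem 2 uses the Youla parametrization [20], averaging over time shifts [21], and approximation by a filter bank with a static readout [22].

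## II. Preliminaries

### A. Notation

- $|\cdot|$ is the Euclidean norm. The $L_2$ norms on an interval $I$, on $[0,t]$, and on the whole domain are $\|\cdot\|_I$, $\|\cdot\|_t$ and $\|\cdot\|$.
- $R_\pm=\max\{\pm R,0\}$. The projection onto the closed ball of radius $R_+$ is $\mathrm{sat}_R$, and $\mathrm{dz}_R(v)=v-\mathrm{sat}_R(v)$.
- A map $\Psi$ is *homogeneous* if $\Psi(r\zeta)=r\Psi(\zeta)$ for all $r>0$.
- A matrix *has rate* $r$ if its eigenvalues have real parts less than $-r$.
- The constants $c,c'$ may change from line to line. Likewise, $P\ge1$ denotes a polynomial in a gain $\lambda$, with coefficients of the same type as $c$.

### B. On predefined-time stability and finite gain

Consider the plant
$$
\dot x=Ax+Bu+Ew,\qquad y=Cx+Dw,\qquad z=C_zx+D_zu, \tag{1}
$$
with disturbance $w$, measurement $y$ and performance output $z$.

**Assumption 1.** The pair $(A,B)$ is controllable and $(A,C)$ is observable. The matrix $B$ has full column rank, and $C$ and $\begin{bmatrix}E\\ D\end{bmatrix}$ have full row rank.

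The last condition lets $w$ enter every equation, possibly with very small weights. An *autonomous controller* is a finite-dimensional system
$$
\dot\xi=f(\xi,y),\qquad u=h(\xi), \tag{2}
$$
where $f$ and $h$ are continuous and vanish at the origin. Let $X=(x,\xi)$. Solutions are taken in the sense of Carathéodory, and every assertion applies to all of them.

**Definition 1** ([3], [4]). For $w=0$, the origin is *fixed-time stable with bound* $T_c$ if it is Lyapunov stable and $X(t)=0$ for all $t\ge T_c$ and all $X(0)$. *Predefined-time stability* means that the design can be tuned to any $T_c>0$.

**Definition 2.** The loop (1)–(2) is *finite-gain stable* if the following hold. For locally square integrable $w$, solutions exist, extend to $[0,\infty)$, and satisfy
$$
\|x\|_t+\|u\|_t\le c\,(\|w\|_t+|X(0)|),\qquad |X(t)|\le\alpha(\|w\|_t+|X(0)|), \tag{3}
$$
with $\alpha\in\mathcal K_\infty$. Moreover, $X(t)\to0$ whenever $w\in L_2$. The loop *has gain* $\gamma$ if, in addition, $\|z\|_t\le\gamma\|w\|_t+c|X(0)|$.

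**Example 1.** For $\dot x=u$, $y=x+w$, the basic law of [4] is
$$
u=-\frac{\mathrm{sign}(y)}{T_c\,\kappa'(|y|)},
$$
where $\kappa'$ is a positive continuous probability density on $(0,\infty)$. Start at rest and let $w=r>0$. As $t\to0$, the ratio $\|u\|_t/\|w\|_t$ tends to $1/(T_cr\kappa'(r))$. Since $\kappa'$ is integrable, this is unbounded both for small and for large $r$. Hence no choice of $\kappa$ gives finite gain.

### C. Causal controllers with a deadline

**Definition 3.** A *strategy* is any causal map $y\mapsto u$ between locally square integrable signals for which the loop with (1), started at $x(0)=0$, has exactly one solution on each interval $[0,t]$, for each $w$.

- It *has gain* $\gamma$ if $\|z\|\le\gamma\|w\|$ and $\|x\|+\|u\|\le c\|w\|$ for all $w\in L_2$.
- It *has deadline* $T$ if, along these solutions, $\tilde x(t)=0$ whenever $\dot{\tilde x}=A\tilde x+Bu$ and $y=C\tilde x$ on $[t-T,t]\subset[0,\infty)$.

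Thus the undisturbed plant must come to rest within time $T$, whatever happened before. Time variation, delays, sampling, resets and discontinuities are all allowed.

Fix $F$ and $L$ such that $A_F=A+BF$ and $A_L=A-LC$ have rate $3$. Write $u=Fp+v$ and $x=p+e$, where
$$
\dot p=A_Fp+Bv+L\nu,\qquad \dot e=A_Le+(E-LD)w,\qquad \nu=y-Cp=Ce+Dw. \tag{4}
$$
From rest, these equations define stable, linear, time-invariant maps
$$
\nu=\mathcal Nw,\qquad p=\mathcal P(v,\nu),\qquad z=\mathcal Z(w,v).
$$
Call $\nu$ *free with state* $e$ on an interval if $\nu=Ce$ and $\dot e=A_Le$ there.

**Proposition 1.** A strategy with gain $\gamma$ and deadline $T$ defines a causal map $Q:\nu\mapsto v$ on $L_2$, linear if the strategy is, such that
$$
\|Q\nu\|\le c\|\nu\|,\qquad \|\mathcal Z(w,Q\nu)\|\le\gamma\|w\|+c\|\nu-\mathcal Nw\| \tag{5}
$$
for all $w,\nu\in L_2$. If $\nu$ is free with state $e$ on $[t_0-T,t_1]$, then
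$$
\mathcal P(Q\nu,\nu)=-e,\qquad Q\nu=Fe\qquad\text{on }[t_0,t_1]. \tag{6}
$$

*Proof.* Choose a matrix $W$ with $(E-LD)W=0$ and $DW=I$. Then $\mathcal NW\nu=\nu$. Let $Q\nu$ be the signal $v$ produced by the disturbance $W\nu$. By (4) and uniqueness, any disturbance giving the same $\nu$ on $[0,t]$ gives the same $p,y,u$ there. Hence $Q$ is causal. Applying the gain bounds to $W\nu$ and to $w+W(\nu-\mathcal Nw)$ proves (5).

If $\nu$ is free with state $e$, then $\tilde x=p+e$ is as in Definition 3. So it vanishes on $[t_0,t_1]$. Since $B$ is injective, $u=0$ there, which gives (6). ∎

Properties (5) and (6) also hold for $\nu\mapsto\sigma Q(\nu/\sigma)$, for every $\sigma>0$.

### D. Two auxiliary laws

The first law is a fixed-time observer. Its gain is not finite, so its estimate will be used only inside bounded nonlinearities.

**Lemma 1.** For each $\delta>0$ there is a continuous $\Lambda$, with $\Lambda(0)=0$ and $|\Lambda(y)|\le c(1+|y|^2)$, such that all solutions of
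$$
\dot{\tilde x}=A\tilde x+Ew-\Lambda(C\tilde x+Dw)
$$
are bounded by a $\mathcal K_\infty$ function of $\|w\|_t+|\tilde x(0)|$. They tend to zero if $w\in L_2$, and they vanish for $t\ge\delta$ if $w=0$.

*Proof.* The dual Brunovský form gives $J=A-L_0C$ and a diagonalizable $G$, with nonnegative integer eigenvalues, such that $CG=0$ and $r^{-G}Jr^G=rJ$ for $r>0$. Choose $L_1$ and an inner product, with norm $|\cdot|_*$, for which $\langle\omega,(J-L_1C)\omega\rangle\le-3|\omega|_*^2$. For $\lambda\ge1$ and large $d$, set
$$
r(v)=\lambda(d^2+\log^2v),\qquad \Lambda(y)=L_0y+r(|y|)^{G+I}L_1y .
$$
The derivative of $\log r$ with respect to $\log v$ has modulus at most $1/d$. Hence $|r(V)^{-G}\tilde x|_*=V$ defines a continuous, positive definite, radially unbounded function $V(\tilde x)$, smooth off the origin.

Put $\omega=r(V)^{-G}\tilde x/V$, $s=C\omega+Dw/V$ and $j=r(V|s|)/r(V)$. Differentiating $|\omega|_*=1$ gives, with $\mu\in[1/2,3/2]$,
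$$
\mu\dot V=r(V)V\langle\omega,J\omega-j^{G+I}L_1s\rangle+\langle\omega,r(V)^{-G}(E-L_0D)w\rangle .
$$
Since $|\log j|\le|\log|s||/d$, the quotient $|(j^{G+I}-I)L_1s|_*/(1+|s|^2)$ tends to zero uniformly as $d\to\infty$. Therefore, for large $d$,
$$
\dot V\le r(V)\left(-V+c|w|^2/V\right).
$$
For $w=0$, this is the inequality of [4, Theorem 1] with $\kappa(v)=\frac12+\frac1\pi\arctan\frac{\log v}{d}$. It reads $\frac{d}{dt}\kappa(V)\le-\lambda d/\pi$, so it suffices to take $\lambda d\ge\pi/\delta$.

In general, $U=\int_0^Vv\,dv/r(v)$ satisfies $\dot U\le-V^2+c|w|^2$ off the origin. This gives the bound. For $w\in L_2$, it gives $\liminf V=0$ and then $U\to0$. ∎

The second law differs from a linear one only at an adjustable scale $R$.

**Lemma 2.** For each $\lambda\ge4$ there are a matrix $K_\lambda$, a norm $|x|_\lambda\le P|x|$, a continuous function $\ell$ with values in $[\lambda,\infty]$ and $\ell(0)=\infty$, and a continuous map $k(x,R)$ with $k(0,R)=0$, such that:

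*(i)* $|K_\lambda|\le P$, $\ |e^{(A+BK_\lambda)t}|\le Pe^{-\lambda t}$, and $|k(x,R)-K_\lambda x|\le PR_+$.

*(ii)* Suppose that $\dot x=Ax+Bk(x,R)$, with $R>0$ and $\dot R\ge-\ell(x/R)R/2$. While $|x|_\lambda>R$, the ratio $|x|_\lambda/R$ decays at rate at least $\lambda/2$. Once $|x|_\lambda\le R$, this inequality persists, and $x$ reaches zero within time $c/\lambda$ and stays there.

*Proof.* The Brunovský form gives $J=A+BF_0$ and a matrix $G$ as before, now with $GB=0$ and $r^GJr^{-G}=rJ$. Choose $K_0$ and an inner product with $\langle\omega,(J+BK_0)\omega\rangle\le-|\omega|_*^2$. Let
$$
K_r=F_0+rK_0r^G,\qquad |x|_r=|r^Gx|_*,\qquad d=2|G|_*+2 .
$$
Then $r^G(A+BK_r)r^{-G}=r(J+BK_0)$.

Set $\ell(x)=\lambda$ if $|x|_\lambda\ge1$. For other $x\neq0$, let $\ell(x)$ be the unique root of $(\ell/\lambda)^d|x|_\ell=1$. Define $k(x,R)=K_{\ell(x/R)}x$ for $R>0$, and $k(x,R)=K_\lambda x$ for $R\le0$. In the region $|x|_\lambda<R$,
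$$
|k-F_0x|\le c\,\ell\,(\lambda/\ell)^dR .
$$
Continuity and (i) follow.

In (ii), the decay in the outer region is immediate. In the inner region, differentiating the equation for $\ell$ gives, for a unit vector $\omega$,
$$
(d+\langle\omega,G\omega\rangle)\,\dot\ell/\ell\ \ge\ \ell+\dot R/R\ \ge\ \ell/2 .
$$
Thus $\frac{d}{dt}(1/\ell)\le-1/(3d)$ as long as $x\ne0$. ∎

## III. Predefined-time stability with finite gain

This section contains the two main results. The first turns an approximate deadline into an exact one. The second compares autonomous controllers with arbitrary strategies.

### A. From a small tail to exact convergence

For $a\in(0,1]$, a *reference controller of rate* $a$ is a system
$$
\dot{\hat x}=A\hat x+Bu+L\nu,\qquad \dot\zeta=M\zeta+N\nu,\qquad \nu=y-C\hat x,\qquad u=K\hat x+\Psi(\zeta), \tag{7}
$$
where $M$ and $A+BK$ have rate $2a$, and $\Psi$ is continuous and homogeneous. The filter is normalized so that
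$$
\left\|\int_0^t\vartheta(t,s)\,e^{M(t-s)}N\nu(s)\,ds\right\|\le\|\nu\| \tag{8}
$$
for every $\nu$ and every measurable $\vartheta$ with values in $[0,1]$.

Denote the state of the loop (1), (7) by $\chi=(x,\hat x,\zeta)$, and its response by $o=(x,u)$. This loop is a cascade. The pair $(x-\hat x,\zeta)$ obeys a stable linear equation driven by $w$, and $\hat x$ obeys a stable linear equation driven by $\nu$ and $\Psi(\zeta)$. Hence solutions are unique and depend continuously on $\chi(0)$, and the loop is finite-gain stable. For $w=0$, it is exponentially stable at a rate greater than $2a$.

**Theorem 1.** Let Assumption 1 hold, and let $a,\eta\in(0,1]$ and $\delta>0$. There is $\varepsilon>0$, depending only on the plant and on $a,\delta,\eta$, with the following property. Suppose that a reference controller of rate $a$ satisfies, for $w=0$,
$$
|o(t)|\le\varepsilon e^{-2aT}|\chi(0)|\qquad\text{for all }t\ge T. \tag{9}
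$$
Then there is an autonomous controller such that:

*(i)* The loop is finite-gain stable, and
$$
\|(x,u)-o\|_t\le\eta\,(\|w\|_t+\|o\|_t)+c'|X(0)| .
$$
Here $o$ is the response of the reference loop to the same $w$, from an initial state that is linear in $X(0)$.

*(ii)* For $w=0$, the origin is fixed-time stable, and $x(t)=0$, $u(t)=0$ for all $t\ge T+6\delta$.

*(iii)* If $\Psi$ is linear and (9) holds with $e^{-2at}$ in place of $e^{-2aT}$, then the origin is fixed-time stable with bound $T+6\delta$.

Moreover, one can take $\varepsilon\ge\eta^2$ for small $\eta$.

*Proof.* Constants $c$ depend only on the plant, $a$ and $\delta$. Constants $c'$ may depend on all design choices made so far. The hypothesis of (iii) is called the linear case.

*Step 1: the controller.* Its state is $(q,\hat x,\zeta,\check x,R)$. Put
$$
u_1=K\hat x+\Psi(\zeta),\qquad \nu=y-Cq-C\hat x,\qquad g(r)=r^{1/2}+r^{3/2},
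$$
and $m=|y|+|u|+|q|+|\hat x|+|\zeta|$. With $\Lambda$ and $k$ from Lemmas 1 and 2, define
$$
\begin{aligned}
u&=\mathrm{dz}_R(u_1)+k\big(\check x-\mathrm{dz}_R(\check x-q),\,R\big),\\
\dot q&=Aq+B(u-u_1)-\rho q,\\
\dot{\hat x}&=A\hat x+Bu_1+L\nu-\rho\hat x,\\
\dot\zeta&=M\zeta+N\nu-\rho\zeta,\\
\dot{\check x}&=A\check x+Bu+\Lambda(y-C\check x),\\
\dot R&=-(a+\rho)R+b\,g(R_-)+\theta m .
\end{aligned} \tag{10}
$$
The positive parameters $\lambda,\theta,b$ are chosen below. The state $R$ is a small fading memory of the signals, and the damping $\rho$ finally erases all memory.

To define $\rho$, consider the undisturbed reference solution from $\chi_0$ and let
$$
S(\chi_0)=\sup_{t\ge0}e^{2at}\big(|o(t)|+\varepsilon_1|\chi(t)|\big),\qquad\varepsilon_1>0 .
$$
This function is continuous, homogeneous and positive definite. Along such solutions, $e^{2at}S(\chi(t))$ does not increase. In the linear case, choose $\varepsilon_1$ so small that
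$$
S(\chi(t))\le2\varepsilon e^{-2at}|\chi(0)|\qquad\text{for }t\ge T. \tag{11}
$$
Otherwise $\varepsilon_1$ will be chosen large in Step 2. From now on, write
$$
\chi=(x-q,\hat x,\zeta),\quad \check\chi=(\check x-q,\hat x,\zeta),\quad \chi_c=(-q,\hat x,\zeta),\quad o_1=(x-q,u_1).
$$
Take a continuous $\psi$ with values in $[0,1]$, equal to $1$ on $[0,e^{-a\delta}]$ and to $0$ on $[1,\infty)$. Set $\rho=0$ for $R\le0$, and otherwise
$$
\rho=\psi\!\left(\frac{\max\{S(\check\chi),S(\chi_c),|\check x|_\lambda\}}{R}\right)\min\left\{\frac{\ell(\check x/R)}4,\ \frac{b\,g(R)}R\right\}.
$$
Since $|\rho\chi_c|+|\rho R|\le c'g(R_+)$, the right-hand side of (10) is continuous. Its growth in $y$ is at most quadratic, so solutions exist. Direct substitution shows that $\chi$ obeys the equations of the reference loop with the additional term $-\rho\chi_c$.

*Step 2: the gain.* By Lemma 2, whatever the value of $\check x$,
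$$
|u-u_1-K_\lambda q|\le PR_+ . \tag{12}
$$
Let $X'$ be the state with $\check x$ omitted. By (12) and the signs of the damping terms,
$$
\tfrac{d}{dt}|X'|^2\le c'(|X'|^2+|w|^2). \tag{13}
$$
Together with Lemma 1, applied to $x-\check x$, this shows that all solutions extend to $[0,\infty)$.

Let $\dot{\bar R}=-a\bar R+\theta m$ with $\bar R(0)=|R(0)|$. Once $R$ is nonnegative, it stays so. Variation of constants gives
$$
|R|\le\bar R,\qquad \int_0^te^{-a(t-s)}\rho R\,ds\le\bar R(t). \tag{14}
$$
In the rest of this step, norms are taken on $[0,t]$, and terms $c'|X(0)|$ are omitted. Let $o$ be the reference response to $w$ from $\chi(0)$. The first claim is
$$
\|o_1-o\|\le\|\bar R\|+\tfrac\eta2\|w\|. \tag{15}
$$

Note that $S(\chi_c)\le R$ wherever $\rho>0$. In the linear case, superposition and (14) give
$$
|o_1(t)-o(t)|\le\int_0^te^{-2a(t-s)}\rho\,S(\chi_c)\,ds\le\bar R(t).
$$

In the other case, use $|\rho\chi_c|\le\rho R/\varepsilon_1$. By (14), the first stage of the cascade deviates from its reference value by at most $c'\bar R/\varepsilon_1$. Homogeneity and uniform continuity on balls give, for any $\eta_1>0$,
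$$
|\Psi(\zeta)-\Psi(\zeta^\circ)|\le\eta_1|\zeta^\circ|+c'|\zeta-\zeta^\circ| ,
$$
where $\zeta^\circ$ is the reference filter state and $\|\zeta^\circ\|\le c\|w\|$. The second stage is linear and stable. So (15) follows by taking first $\eta_1$ small and then $\varepsilon_1$ large.

Damping a linear equation by $\rho$ inserts the factor $\exp(-\int_s^t\rho)\in[0,1]$ in its variation of constants formula. This remains true if the integral diverges, because the damped variable vanishes at any time near which $\rho$ is not integrable. Thus (12) gives
$$
\|q\|+\|u-u_1\|\le P\|\bar R\| .
$$
Also, $\dot{\hat x}=(A_L-\rho I)\hat x+Bu_1+L\big(C(x-q)+Dw\big)$. With (8), this gives
$$
\|\hat x\|+\|\zeta\|\le c\,(\|o_1\|+\|w\|).
$$
Combining these bounds with (15) and $\|\bar R\|\le\theta\|m\|/a$ yields, for one polynomial $P$,
$$
\|\bar R\|\le\theta P\,(\|w\|+\|o\|+\|\bar R\|),\qquad \|(x,u)-o\|\le P\|\bar R\|+\tfrac\eta2\|w\| .
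$$
Choose $\theta=\eta/(4P^2)$. This proves the inequality in (i), and also $\|X'\|+\|u\|\le c'\|w\|$. By (13), $|X'(t)|$ has a bound of the same form, and $X'(t)\to0$ if $w\in L_2$. Lemma 1 completes the proof of (i). In particular, for $w=0$ the origin is Lyapunov stable and cannot be left.

*Step 3: the terminal phase.* Let $w=0$. Since $\int_0^\infty dr/g(r)=\pi$, taking $b\ge\pi/\delta$ ensures $R\ge0$ after time $\delta$. By then $\check x=x$ as well. Restart the clock at that time, and consider
$$
\Omega=\{S(\chi)\le R,\ |x|_\lambda\le R\}.
$$
Outside $\Omega$, $\rho=0$. Inside $\Omega$, $R=0$ means $X=0$. It is now shown that a solution in $\Omega$ has $x=0$ within time $\delta$ and $X=0$ within time $3\delta$.

On any interval where $S(\chi)>R$, the function $e^{2at}S(\chi)$ does not increase and $e^{2at}R$ does not decrease. So $S(\chi)\le R$ persists. Hence $|o_1|\le R$, both dead zones in (10) vanish, and $u=k(x,R)$. Moreover, $a+\rho\le\ell/2$. By Lemma 2, for large $\lambda$, the solution stays in $\Omega$, and $x$ and $u$ vanish within time $\delta$.

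From then on $\chi_c=\chi$. By homogeneity, $e^{\int\rho}\chi$ is a reference solution as long as $R>0$. Therefore $S(\chi)/R$ decays at rate at least $a$, and after a further time $\delta$ the factor $\psi$ equals $1$. Since $m\le c'S(\chi)\le c'g(R)$,
$$
\dot R\le-(b-c')\,g(R),
$$
with $c'$ independent of $b$. For large $b$, $R$ and hence $X$ vanish within time $\delta$.

*Step 4: before the terminal phase.* Until it enters $\Omega$, $\chi$ is a reference solution, and
$$
R(t)\ge\theta\int_0^te^{-a(t-s)}m\,ds. \tag{16}
$$
On any interval $I$ of length $\delta$, observability gives $\max_I|x|\le c\int_Im$, and therefore $\int_I|\chi|\le c\int_Im$.

For $t\ge T+\delta$, average (9) over the starting times in $[t-T-\delta,t-T]$. With (16), this gives the first of the bounds
$$
|o_1(t)|\le c\,\varepsilon R(t)/\theta,\qquad |x(t)|_\lambda\le PR(t)/\theta ,
$$
and observability on $[t-\delta,t]$ gives the second. In the linear case, (11) gives the first bound also for $S(\chi(t))$.

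Choose $\varepsilon=\theta/c$. Then $u=k(x,R)$ for $t\ge T+\delta$. Choose $\lambda$ so large that also $2\lambda^{-1}\log(P/\theta)\le\delta$. This is possible with $\lambda=O(\log(2/\eta))$, so $\varepsilon\ge\eta^2$ for small $\eta$.

If $R(t)=0$ at such a time, then $X=0$ by (16). Otherwise, Lemma 2 gives $|x|_\lambda\le R$ by time $T+2\delta$, and $x=0$ by time $T+3\delta$, unless $\Omega$ has been entered earlier. With Step 3, $x$ and $u$ vanish from time $T+4\delta$ on in all cases.

In the linear case, $\Omega$ is entered by time $T+2\delta$. Adding the terminal phase and the initial wait proves (iii).

In general, before entry and for $t\ge\delta$,
$$
S(\chi(t))\le c'e^{-2at}\int_0^\delta|\chi|\,ds\le c'e^{-at}R(t).
$$
So $\Omega$ is entered within a time independent of $X(0)$. This completes (ii). ∎

### B. Comparison with all causal controllers

**Theorem 2.** Let Assumption 1 hold, and suppose that some strategy has gain $\gamma$ and deadline $T>0$. For every $\gamma_c>\gamma$ and $T_c>T$ there is an autonomous controller such that:

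*(i)* The loop is finite-gain stable and has gain $\gamma_c$.

*(ii)* For $w=0$, the origin is fixed-time stable, and $x(t)=0$, $u(t)=0$ for all $t\ge T_c$ and all $X(0)$.

*(iii)* If the strategy is linear, the origin is fixed-time stable with bound $T_c$.

The map $Q$ of Proposition 1 may be discontinuous everywhere. Smoothing it by adding noise would destroy (6), which concerns exactly free signals only. The next lemma uses a random rounding that keeps free signals free.

**Lemma 3.** Fix $H,\beta,\varepsilon_0>0$. There is a causal, homogeneous, continuous map $Q^*:C([-\beta,H])\to L_2(0,H+T)$, linear if $Q$ is, with the following properties. For Lipschitz $f$, put
$$
[f]=\sup|f|+\mathrm{Lip}(f),\qquad f^0=f\,1_{[0,H]},\qquad v=Q^*f,\qquad p=\mathcal P(v,f^0).
$$

*(i)* With $c$ as in (5), and for all $w\in L_2$,
$$
\|v\|\le c\|f^0\|+\varepsilon_0[f],\qquad \|\mathcal Z(w,v)\|\le\gamma\|w\|+c\|f^0-\mathcal Nw\|+\varepsilon_0[f].
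$$

*(ii)* If $f$ is free with state $e$ on $[t_0-T-2\beta,t_1]\subset[0,H]$, then
$$
\|p+e\|_{[t_0,t_1]}+\|v-Fe\|_{[t_0,t_1]}\le\varepsilon_0[f].
$$

*(iii)* $|p(t)|\le\varepsilon_0[f]\,e^{-3t}$ for $t\ge H+T$.

*Proof.* If $Q$ is linear, take $Q^*f=Qf^0$. Otherwise, divide $[0,H]$ into steps $[s_k,s_k+h)$ with $h\le\min\{\beta,1/2\}$, and fix $\Gamma\ge2$. Below, $c'$ may depend on $H$ and $\beta$, but not on $h$ or $\Gamma$.

Let $Ce^{A_Lt}e_k$ be the least-squares fit to $f$ on $[s_k-\beta,s_k]$, and put
$$
r_k=f(s_k)-Ce^{A_Ls_k}e_k,\qquad m_k=\max_{[-\beta,s_k]}|f| .
$$
By observability, $|e_k|+|r_k|\le c'm_k$.

Let $\omega_1,\omega_2$ be independent and uniform on $(0,1)$. Call the numbers $\Gamma^{j+\omega_1}$, $j\in\mathbb Z$, *scales*. Assign to each step with $m_k>0$ the largest scale not exceeding $m_k$. For a scale $\sigma$, round vectors componentwise by
$$
\mathrm{rd}_\sigma(r)=h\sigma\left\lfloor \frac r{h\sigma}+\omega_2\right\rfloor ,
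$$
so that $\mathrm{rd}_\sigma(0)=0$. On the steps of scale $\sigma$, let
$$
f_\sigma(t)=Ce^{A_Lt}\,\mathrm{rd}_\sigma(e_k)+\mathrm{rd}_\sigma(r_k),
$$
and let $f_\sigma=0$ elsewhere. Define
$$
Q^*f=\mathbb E\sum_\sigma\sigma\,Q(f_\sigma/\sigma). \tag{17}
$$
The sum is finite. The signals $f_\sigma/\sigma$ lie in a fixed countable set, so the sum is measurable. By (6), it vanishes after $H+T$. The map is causal. It is homogeneous because scaling $f$ only shifts $\omega_1$ modulo $1$.

On a step of scale $\sigma$, one has $|f_\sigma|\le c'm_k$ and $|f_\sigma-f|\le c'h[f]$. Since the scales are geometric, (5) implies:

$(\ast)$ The scales all of whose steps have $m_k\le r$ contribute at most $c'r$ to the norm of the sum in (17).

Suppose that $f_i\to f$ uniformly. Almost surely, the scales and the rounded values are eventually constant on all steps where $m_k(f)>0$. The other steps have scales tending to zero, and their contribution tends to zero by $(\ast)$. Dominated convergence proves continuity.

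One always has $\|f^0-\sum_\sigma f_\sigma\|\le c'h[f]$. Applying (6) to each $f_\sigma$ after time $H$ gives (iii) for small $h$.

Let $m_*$ be the last of the $m_k$. If $m_*=0$, then $v=0$, $\|f^0\|\le c'h[f]$, and $e=0$ in (ii), so the claims follow. Otherwise, consider the event that $[hm_*,m_*]$ contains no scale. Its complement has probability at most $\log(1/h)/\log\Gamma$. On the complement, the sum in (17) differs from $Qf^0$ by at most $c'[f]$.

On the event, all steps with $m_k\ge hm_*$ share one scale $\sigma$. Hence
$$
\|f_\sigma-f^0\|\le c'h[f],
$$
and by $(\ast)$ the sum differs from $\sigma Q(f_\sigma/\sigma)$ by at most $c'h[f]$. Now (5) and convexity of the norm give (i), on taking first $h$ small and then $\Gamma$ large.

For (ii), causality allows $f$ to be continued freely up to $H$, which multiplies $[f]$ by at most $c'$. On all steps meeting $[t_0-T,H]$, one then has $r_k=0$, the same $e_k=e^{-A_Lt}e(t)$, and $m_*\le c'm_k$. So, for small $h$ and on the same event, $f_\sigma$ is exactly free on $[t_0-T,H]$, with state within $c'h[f]$ of $e$. Applying (6) and taking expectations gives (ii). ∎

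*Proof of Theorem 2.* Constants $c$ depend only on the plant and the strategy. Fix $\beta\le1$ and $H\ge T+2$ such that
$$
\varepsilon_*=\beta^{1/2}+(\beta H)^{-1/2}\le1 .
$$
This number can be made arbitrarily small. The tolerance $\varepsilon_0$ of Lemma 3 is chosen after $\beta$ and $H$, so small that the terms containing it are absorbed in the bounds below.

*Step 1: a time-invariant law.* Let $\phi$ be a smooth probability density supported in $[0,\beta]$, with $\|\phi\|\le c\beta^{-1/2}$. A bar denotes convolution with $\phi$. For a signal $\nu$ on $\mathbb R$, define
$$
f^s=\bar\nu(s+\cdot),\qquad v^s(t)=(Q^*f^s)(t-s),\qquad v'=\frac1H\int_{\mathbb R} v^s\,ds,\qquad v=\phi*v' .
$$
Let $p=\mathcal P(v,\nu)$ and $u=Fp+v$. Each $v^s$ is the response to the block $I_s=[s,s+H]$, and it vanishes outside $[s,s+H+T]$. Also, $[f^s]\le c'\|\nu\|_{[s-2\beta,s+H]}$. The map $\nu\mapsto v$ is causal, homogeneous and time-invariant, with memory at most $t_*=H+T+3\beta$.

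Let $\nu_t(s)=\nu(t-s)$, $s\ge0$, be the past at time $t$. Measure pasts in $\mathcal H=L_2([0,\infty),\mu\,ds)$, where
$$
\mu(s)=e^{-4s}+H^{-1}1_{[0,2H]}(s).
$$
The second term is omitted if $Q$ is linear. Then $(p(t),u(t))=\Phi(\nu_t)$ for a homogeneous map $\Phi=(\Phi_p,\Phi_u)$ on $\mathcal H$.

This map is weakly sequentially continuous. Indeed, convolution with $\phi$ turns weak convergence into locally uniform convergence, and $Q^*$ is continuous. For $p$, use dominated convergence, since $|v(t-s)|\le c'e^{2s}\|\nu_t\|_{\mathcal H}$ and $A_F$ has rate $3$.

*Step 2: its gain.* Let $w\in L_2(\mathbb R)$ vanish in the remote past, and let $\nu=\mathcal Nw$, with $e$ as in (4). Put $w^s=\bar w1_{I_s}$ and $z^s=\mathcal Z(w^s,v^s)$. Then
$$
\mathcal Z(\bar w,v')=\frac1H\int z^s\,ds,\qquad \|\bar\nu1_{I_s}-\mathcal Nw^s\|\le c\,(|\bar e(s)|+|\bar e(s+H)|).
$$
Lemma 3(i) gives
$$
\Big(\int\|z^s\|^2ds\Big)^{1/2}\le(\gamma\sqrt H+c)\|w\|,\qquad \int(\|w^s\|+\|v^s\|)^2ds\le cH\|w\|^2 .
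$$

Split $z^s$ at time $s+H+T$. By the Cauchy–Schwarz inequality, the first parts contribute at most $H^{-1}\sqrt{H+T}\,(\gamma\sqrt H+c)\|w\|$ to $\|\mathcal Z(\bar w,v')\|$. The second parts are bounded by $ce^{-3(t-s-H-T)}(\|w^s\|+\|v^s\|)$. By Young's inequality, they contribute at most $cH^{-1/2}\|w\|$.

Finally,
$$
\mathcal Z(w,v)=\phi*\mathcal Z(\bar w,v')+\mathcal Z(w-\phi*\bar w,0).
$$
The last term has norm at most $c\beta\|w\|$, because $\mathcal Z(\cdot,0)$ is stable and strictly proper. Using Cauchy–Schwarz for $v'$ as well, one obtains
$$
\|\mathcal Z(w,v)\|\le(\gamma+c\varepsilon_*)\|w\|,\qquad\|v\|\le c\|w\|. \tag{18}
$$

*Step 3: its tail.* Suppose that $\nu$ is free with state $e$ on $[t-T-4\beta,t]$. The claim is
$$
|p(t)+e(t)|+|u(t)|\le c\,\varepsilon_*\|\nu_t\|_{\mathcal H}. \tag{19}
$$
By causality, take $\nu=0$ after $t$. Let $p^s=\mathcal P(v^s,\bar\nu1_{I_s})$ and $p'=H^{-1}\int p^sds=\mathcal P(v',\bar\nu)$. On $I=[t-\beta,t]$, consider the errors
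$$
\big(p^s+\bar e\,1_{I_s},\ \ v^s-F\bar e\,1_{I_s}\big).
$$

They vanish for $s>t$. Lemma 3(ii) applies to the blocks containing $[t-T-3\beta,t]$, and Lemma 3(iii) to the blocks ending before $t-T-\beta$. Since $[f^s]\le c'e^{2(t-s)}\|\nu_t\|_{\mathcal H}$, these two groups contribute at most $c'\varepsilon_0\|\nu_t\|_{\mathcal H}$ to the integral over $s$.

The remaining $s$ form a set of measure at most $2(T+3\beta)$. By Lemma 3(i) and observability, their errors have norm on $I$ at most
$$
c\|\nu\|_{[t-2H,t]}\le c\sqrt H\,\|\nu_t\|_{\mathcal H}.
$$
If $Q$ is linear, the part of a block before $t-T-\beta$ has no effect on $I$, by (6). The bound is then $c\|\nu_t\|_{\mathcal H}$, without the second term of $\mu$. In both cases,
$$
\|p'+\bar e\|_I+\|v'-F\bar e\|_I\le cH^{-1/2}\|\nu_t\|_{\mathcal H}.
$$

Convolution with $\phi$ turns this into a bound at time $t$, at the cost of a factor $c\beta^{-1/2}$. Moreover, $p-\phi*p'=\mathcal P(0,\nu-\phi*\bar\nu)$. The kernel of this expression is $O(1)$ on $[0,2\beta]$ and $O(\beta e^{-3s})$ afterwards, so its value at $t$ is at most $c\beta^{1/2}\|\nu_t\|_{\mathcal H}$. Also, $|e(t)-(\phi*\bar e)(t)|\le c\beta\|\nu_t\|_{\mathcal H}$. Since $u=F(p+e)+(v-Fe)$, (19) follows.

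*Step 4: a finite-dimensional realization.* The filters $\dot\zeta_j=-j\zeta_j+\nu$, $j=3,4,\dots$, compute the functionals $\int_0^\infty e^{-js}\nu_t(s)\,ds$. These are bounded on $\mathcal H$ and, by the Weierstrass theorem, separate its points. Let $\Pi_i$ be the orthogonal projection onto the span of the vectors representing the first $i$ filters. Then
$$
\sup_{\|\varphi\|_{\mathcal H}\le1}|\Phi(\Pi_i\varphi)-\Phi(\varphi)|\to0\qquad\text{as }i\to\infty. \tag{20}
$$
To see this, take any bounded sequence $\varphi_i$. Along a subsequence, $\varphi_i$ and $\Pi_i\varphi_i$ have the same weak limit, so Step 1 applies.

The state $\zeta$ of these filters is in linear bijection with $\Pi_i\nu_t$. Choose its coordinates so that $|\zeta|=\frac12\|\Pi_i\nu_t\|_{\mathcal H}$. Then (8) holds, because $\int\mu\le4$ and multiplication by $\vartheta$ does not increase the norm of a past. Define a reference controller of rate $1$ by
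$$
K=K_\lambda,\qquad\Psi(\zeta)=\Phi_u(\Pi_i\nu_t)-K\Phi_p(\Pi_i\nu_t).
$$
It is linear if $Q$ is.

Given $\chi(0)$, extend $\nu$ to negative times by the past in the range of $\Pi_i$ that represents $\zeta(0)$. With $\tilde p=\hat x-\Phi_p(\nu_t)$, the actual control satisfies
$$
u=\Phi_u(\nu_t)+K\tilde p+r,\qquad \dot{\tilde p}=(A+BK)\tilde p+Br .
$$
Here $|\tilde p(0)|\le c'|\chi(0)|$, with $c'$ independent of $\lambda$ and $i$. By (20), $|r|\le\varepsilon_i\|\nu_t\|_{\mathcal H}$, where $\varepsilon_i\to0$ for fixed $\lambda$.

For $w=0$, the signal $\nu$ is free on $[0,\infty)$ with state $e=x-\hat x$, and $\|\nu_t\|_{\mathcal H}\le c|\chi(0)|$. For linear $Q$, this bound has the extra factor $e^{-2t}$. Take first $\lambda$ and then $i$ large. By (19) and Lemma 2(i),
$$
|o(t)|\le c\,\varepsilon_*|\chi(0)|\qquad\text{for }t\ge T+4\beta, \tag{21}
$$
again with the extra factor $e^{-2t}$ for linear $Q$.

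For general $w$, Assumption 1 provides an extension of $w$ to $[-t_*,0]$, of norm at most $c'|\chi(0)|$ there, that reproduces from rest both $e(0)$ and $\nu$ on that interval. It gives the same $v$ for $t\ge0$, and the same $p$ up to a decaying exponential of size $c'|\chi(0)|$. Thus (18) and causality yield, for large $i$,
$$
\|z\|_t\le(\gamma+c\varepsilon_*)\|w\|_t+c'|\chi(0)|,\qquad \|o\|_t\le c\|w\|_t+c'|\chi(0)|. \tag{22}
$$*Step 5: choice of the parameters.* The constants $c$ in (21) and (22) do not depend on $\beta$ or $H$. Set $a=1$ and $\delta=(T_c-T)/7$. By (22), $\eta$ can be chosen so that Theorem 1(i) adds at most $(\gamma_c-\gamma)/2$ to the gain. Let $\varepsilon$ be given by that theorem. Finally, choose $\beta$ and $H$ so that
$$
4\beta\le\delta,\qquad c\,\varepsilon_*\le\min\{\varepsilon e^{-2T_c},\ (\gamma_c-\gamma)/2\}.
$$
Theorem 1, applied at time $T+4\beta$, gives all three assertions. ∎

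**Remark 1.** In Theorem 2, the order of the controller and the complexity of $\Psi$ may grow as $\gamma_c\to\gamma$ and $T_c\to T$. If the strategy is nonlinear, the fixed time at which the controller state vanishes may exceed $T_c$.

## IV. Application: predefined-time control with unmodeled actuators

### A. Problem statement

Suppose that a controller designed for (1) is applied to
$$
\dot x=Ax+B\int_0^\infty u(t-s)\,d\varpi(s),\qquad y=Cx, \tag{23}
$$
where $\varpi$ is an unknown probability measure with mean at most $\tau$. This covers delays, first-order lags and their cascades. The past input is assumed square integrable.

The controller *tolerates* $\tau$ if, for every such $\varpi$, all solutions are bounded by a $\mathcal K_\infty$ function of $|X(0)|+\|u\|_{(-\infty,0)}$, and $X(t)$ and $u(t)$ tend to zero. In particular, there is no sustained chattering. The aim is to have this property together with predefined-time stability of the nominal loop.

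### B. Proposed solution

**Corollary 1.** Let Assumption 1 hold. For every $T_c>0$, some autonomous controller makes the origin fixed-time stable with bound $T_c$, makes the loop finite-gain stable, and tolerates some $\tau>0$.

*Proof.* Take $T<T_c$ and use classical deadbeat control with period $T/3$. At each sampling instant, estimate $x$ by least squares from $(y,u)$ over the last period. During the next period, apply the minimum-energy input steering this estimate to zero. The estimation error is a bounded linear function of $w$ over one period, so this linear strategy has finite gain. Any window of length $T$ contains two full periods, so it has deadline $T$. Theorem 2 gives the first two properties.

For (23), define
$$
n(t)=-\int_0^\infty\varpi((s,\infty))\,u(t-s)\,ds .
$$
Then $\|n\|_t\le\tau\|u\|_{(-\infty,t)}$ and $|n(t)|\le\sqrt\tau\,\|u\|_{(-\infty,t)}$. The variable $x-Bn$ satisfies (1) with $Ew=ABn$ and $Dw=CBn$, where $w$ can be taken linear in $n$. For small $\tau$, (3) therefore bounds $\|u\|$ and $\|w\|$ linearly by the initial data. Since $u\in L_2$ implies $n(t)\to0$, Definition 2 gives the claim. ∎

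**Corollary 2.** Let Assumption 1 hold, and fix a strictly proper, finite-dimensional, linear time-invariant stabilizing controller. For every small $\eta>0$, there is an autonomous controller whose loop is finite-gain stable and fixed-time stable with bound $O(\log(1/\eta))$, and whose response $(x,u)$ from rest is within $\eta\|w\|$ of the linear response in $L_2$.

*Proof.* By the Youla parametrization [20], the given transfer function has a realization (7) with $K=F$, $\Psi$ linear and $M$ Hurwitz. Scale $\zeta$ so that $\int_0^\infty|e^{Mt}N|\,dt\le1$, which gives (8). For small $a$, the undisturbed response satisfies $|o(t)|\le ce^{-3at}|\chi(0)|$. So Theorem 1(iii) applies with $\delta=1$ and $T=a^{-1}\log(c/\varepsilon)$. It remains to divide $\eta$ by a constant and use $\varepsilon\ge\eta^2$. ∎

Thus every $H_\infty$ level attained by such a linear controller can be approached with fixed-time stability. For the integrator, to which [4] reduces its design problem, the cost of each deadline can be computed exactly.

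**Corollary 3.** Consider $\dot x=u$, $y=x+n$. Among the autonomous controllers that make the origin fixed-time stable with bound $T_c$, the infimum of the gain from $n$ to $u$ is $2/T_c$. No strategy with deadline $T_c$ has a smaller gain. For each $\tau<T_c/2$, one of these controllers tolerates $\tau$.

*Proof.* For the lower bound, let $n=(-1)^j$ on $[jT_c,(j+1)T_c)$. On each of these intervals, $x+n$ is an undisturbed trajectory with output $y$. Hence $x((j+1)T_c)=-(-1)^j$. On every interval after the first, $x$ moves by $2$. So $\int u^2\ge4/T_c$ there, while $\int n^2=T_c$. The gain is therefore at least $2/T_c$.

For the upper bound, embed the plant in $\dot x=u+\epsilon d$, $y=x+n$, $z=u$, with $w=(d,n)$. This plant satisfies Assumption 1. Take $T<T_c$ and the linear strategy
$$
u(t)=-\frac{r(t)-r(t-T)}T,\qquad r(t)=y(t)-\int_0^tu\,ds,
$$
with $r=0$ for negative times. Then $\int_0^tu=-T^{-1}\int_{t-T}^tr$. On an undisturbed window, $r$ is constant, so the deadline is $T$. Since $r=n+\epsilon\int_0^td$, the gain to $x$ is finite, and the gain to $u$ is at most $2/T+\epsilon$. Apply Theorem 2(iii), with $T$ close to $T_c$ and $\epsilon$ small.

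Finally, the argument of Corollary 1 has $d=0$ here. It applies whenever $\tau$ times the gain is less than one. ∎

## V. Conclusion

Under Assumption 1, predefined-time stability and finite $L_2$ gain can be obtained together by a continuous, time-invariant, finite-dimensional output feedback. When the deadline is imposed on the plant state and input, uniformly in the starting time, these controllers come arbitrarily close in gain and deadline to any causal controller. Against linear controllers, they do so with the entire closed-loop state meeting the deadline.

Two questions remain open. The first is whether the controller state can meet the deadline also when a nonlinear strategy is matched. The second is to compute the optimal gain as a function of the deadline beyond the integrator.
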